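\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Guarantees for Domain Generalization in Small-Sample Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structural Risk Minimization (SRM) in a reproducing kernel Hilbert space is a standard way to learn from few samples. Its generalization gap is usually bounded by a sampling term plus a stability term $\gamma=\sigma^2\kappa^2/(\lambda EN)$, for $E$ domains with $N$ samples each. At confidence $1-\delta$, the best existing bounds multiply $\gamma$ by $\ln(1/\delta)$ or $\sqrt{\ln(1/\delta)}$ and require a bounded kernel. We remove both the factor and the requirement. If the features have a finite second moment, then at every confidence level SRM obeys Bernstein's inequality for a fixed hypothesis, up to constants and one additive $\gamma$. A self-normalized version holds for unbounded losses. The proof shows that the solution lies near a short list of candidates, and an example shows that replace-one stability cannot give the result. For randomly drawn domains, we determine the worst-case gap of SRM up to universal constants in all parameters, including the heterogeneity of the domains.
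\end{abstract}

\section{Introduction}

In domain generalization (DG), a predictor is fitted on $E$ source domains and then used on domains that supplied no training data \citep{blanchard}. When each source has only $N$ samples, regularization is what keeps the training error informative. \citet{zheng} recently asked what SRM guarantees in this setting. For a $\sigma$-Lipschitz convex loss with values in $[0,M]$, a kernel bounded by $\kappa^2$ and a penalty $\lambda$, the main theorem of that paper bounds the gap between the expected and empirical source risks by
\begin{align}
\label{eq:zheng}
(2\gamma+\beta^*)\sqrt{\frac{\ln(1/\delta)}{2n}},\qquad\text{where } n=EN,\quad \gamma=\frac{\sigma^2\kappa^2}{\lambda n}.
\end{align}
Here $\beta^*\le M/E$ is a stability offset, and a Jensen--Shannon term is added for the target risk. Bound \eqref{eq:zheng} is false as stated (Section~\ref{sec:disc}), so the question needs a new answer.

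What do valid results give? Write $p_\delta=\ln(e/\delta)$. For identically distributed samples and a bounded kernel, the best bounds we know are, up to constants,
\begin{align}
\gamma\sqrt{p_\delta}+M\sqrt{p_\delta/n}&\qquad\text{\citep{liu}},\label{eq:liu}\\
\gamma\,p_\delta+\sqrt{Vp_\delta/n}+Mp_\delta/n&\qquad\text{\citep{nn2}},\label{eq:nn}
\end{align}
where $V$ is the variance of the loss of the learned hypothesis. The term $\gamma p_\delta$ is optimal over all uniformly stable algorithms \citep{dewasurendra,nn2}. Yet the expected gap is only $O(\gamma)$. The confidence factor matters most when $\gamma$ dominates, which is the small-sample regime.

In this work, we prove (Theorem~\ref{thm:main}) that the gap of SRM is at most a constant times
\begin{align}
\label{eq:ours}
\gamma+\sqrt{Vp_\delta/n}+Mp_\delta/n .
\end{align}
This improves both \eqref{eq:liu} and \eqref{eq:nn}, already for a single domain. The domains may differ arbitrarily, $V$ counts only the variance within domains, and $\kappa^2$ need only bound the \emph{mean} of $k(x,x)$. Next, for random domains at total variation distance at most $\tau$ from each other, we bound the gap to the risk on a fresh domain, with $1/n$ replaced by $1/n+\tau^2/E$ (Theorem~\ref{thm:random}). We then give a matching lower bound (Theorem~\ref{thm:lower}). Finally, we show that \eqref{eq:ours} fails for some algorithms that are stable in the Hilbert norm (Theorem~\ref{thm:sep}), so a different notion of stability is needed to prove it.

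\section{Theoretical Results}

\subsection{Preliminaries}

Let $\mathcal Z=\mathcal X\times\mathcal Y$ be a standard Borel space. The source set $D$ consists of $n=EN$ independent samples $z_{ij}=(x_{ij},y_{ij})\sim P_i$, with $i\in[E]$ and $j\in[N]$. Let $\cH$ be a separable reproducing kernel Hilbert space (RKHS) on $\mathcal X$ with measurable kernel $k$ and norm $\|\cdot\|_k$. Hypotheses range over a nonempty closed convex set $\cC\subset\cH$, for example $\cH$ itself. We write $B(c,r)=\{h\in\cC:\|h-c\|_k\le r\}$.

A measurable loss $f:\cC\times\mathcal Z\to\R$ is \emph{$\sigma$-Lipschitz} if
\begin{align*}
|f(h,(x,y))-f(h',(x,y))|\le\sigma|h(x)-h'(x)|\qquad\text{for all }h,h',x,y .
\end{align*}
We fix two such losses. The \emph{training loss} $\ell$ is convex in $h$. The \emph{evaluation loss} $\varphi$ need not be. One may take $\varphi=\ell$. The distinction is useful because a bounded convex function on all of $\cH$ is constant, whereas $\varphi=\min\{\ell,M\}$ is bounded for every $\ell\ge0$.

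For $\lambda>0$, SRM returns the unique minimizer $\hat h$ over $\cC$ of
\begin{align*}
\hat R_r(h)=\frac1n\sum_{i,j}\ell(h,z_{ij})+\lambda\|h\|_k^2 .
\end{align*}
We call $h\in\cC$ an \emph{$\eta$-minimizer} if $\hat R_r(h)\le\hat R_r(\hat h)+\eta$. Strong convexity gives
\begin{align}
\label{eq:growth}
\hat R_r(h)\ge\hat R_r(\hat h)+\lambda\|h-\hat h\|_k^2\qquad(h\in\cC),
\end{align}
so all $\eta$-minimizers lie in $B(\hat h,\sqrt{\eta/\lambda})$.

With $R_i(h)=\Ex_{z\sim P_i}\varphi(h,z)$, define the risks and the within-domain variances
\begin{align*}
R(h)&=\frac1E\sum_iR_i(h), & \hat R(h)&=\frac1n\sum_{i,j}\varphi(h,z_{ij}),\\
V(h)&=\frac1E\sum_i\Var_{z\sim P_i}\varphi(h,z), & \hat V(h)&=\frac1n\sum_{i,j}\bigl(\varphi(h,z_{ij})-R_i(h)\bigr)^2 .
\end{align*}
Let $\bar P$ be the average of the source distributions and $\bar P_T$ the average of the $E_t$ target distributions, and put $R_T(h)=\Ex_{z\sim\bar P_T}\varphi(h,z)$. Following \citet{zheng}, we study
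\begin{align*}
\epsilon_S(h)=R(h)-\hat R(h),\qquad\epsilon_T(h)=R_T(h)-\hat R(h).
\end{align*}

Throughout, $\sigma,\kappa,M>0$, $\delta\in(0,1)$, $p_\delta=\ln(e/\delta)$ and $\gamma=\sigma^2\kappa^2/(\lambda n)$. The letter $C$ denotes universal constants that may change between occurrences. Total variation is $d_{TV}(P,Q)=\sup_S|P(S)-Q(S)|$. The Gaussian width of a nonempty set $T\subset\R^m$ is $W(T)=\Ex\sup_{t\in T}\ip gt$, where $g$ is standard Gaussian. A set of finite width is bounded.

\subsection{Stability and Bounds}

We will draw spare samples and let random signs select the training set, so that $\hat h$ becomes a function of the signs. In general, the radius of a single ball containing $\hat h$ with probability $1-e^{-p}$ must grow with $p$. This is the origin of the factor in \eqref{eq:liu}. We keep the radius fixed and let the number of balls grow.

\begin{definition}[List Stability]
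A random hypothesis $h$ is $r$-list stable on an event $\mathcal A$ if, for every $p\ge1$, there is a deterministic set $L\subset\cC$ such that
\begin{align*}
|L|\le e^p\qquad\text{and}\qquad\Prb\bigl[\mathcal A\text{ and }\dist(h,L)>r\bigr]\le e^{-p}.
\end{align*}
\end{definition}

\begin{definition}
\label{def:width}
A random vector $\xi\in\{\pm1\}^m$ is a block sign vector if its coordinates split into at most three blocks, each consisting of independent uniform signs. A map $\Psi:\cC\to\R^m$ has width $A>0$ if $W(\Psi(B(c,r)))\le Ar$ for all $c\in\cC$ and $r>0$.
\end{definition}

\noindent\textbf{Remarks}. (a) A union bound over $e^p$ candidates costs no more, up to constants, than the confidence level $e^{-p}$ itself. (b) Different blocks may be dependent. Fixed domains need one block, and random domains need three.

\medskip
The first theorem is the key step.

\begin{theorem}[List Stability]
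\label{thm:list}
Let $\xi$ be a block sign vector and let $\Psi$ have width $A$. Let $\Omega\subset\{\pm1\}^m$ be nonempty, and let $(h_\omega)_{\omega\in\Omega}$ be points of $\cC$ satisfying
\begin{align}
\label{eq:mono}
2\lambda\|h_\omega-h_{\omega'}\|_k^2\le\ip{\omega-\omega'}{\Psi(h_{\omega'})-\Psi(h_\omega)}\qquad(\omega,\omega'\in\Omega).
\end{align}
Then $h_\xi$ is $(C_0A/\lambda)$-list stable on $\{\xi\in\Omega\}$, where $C_0$ is universal.
\end{theorem}

\begin{proof}
Let $C_S\ge1$ be the constant of Lemma~\ref{lem:classical}(b), and set $C_0=336C_S$. Fix $p\ge1$. For integers $q\ge0$, put $r_q=2^qC_0A/\lambda$ and $u_q=2p+q$.

\emph{Halving one ball.} Fix $q\ge1$ and $c\in\cC$. Let $G_{q,c}$ be the set of $\omega\in\{\pm1\}^m$ such that
\begin{align*}
|\ip\omega{\Psi(h)-\Psi(h')}|\le18Ar_q+21\sqrt{u_q}\,\|\Psi(h)-\Psi(h')\|_2\qquad\text{for all }h,h'\in B(c,r_q).
\end{align*}
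Lemma~\ref{lem:increments} gives $\Prb[\xi\notin G_{q,c}]\le e^{-u_q}$. Consider the finite set
\begin{align*}
H_{q,c}=\{h_\omega:\omega\in\Omega\cap G_{q,c}\}\cap B(c,r_q).
\end{align*}
Let $Q_{q,c}$ be a maximal subset with pairwise distances greater than $r_{q-1}=r_q/2$. Every point of $H_{q,c}$ is then within $r_{q-1}$ of $Q_{q,c}$.

Take distinct $h,h'\in Q_{q,c}$. Both come from sign vectors in $G_{q,c}$, so \eqref{eq:mono} yields
\begin{align*}
\frac{\lambda r_q^2}2\le36Ar_q+42\sqrt{u_q}\,\|\Psi(h)-\Psi(h')\|_2 .
\end{align*}
Since $\lambda r_q\ge144A$, the first term on the right is at most $\lambda r_q^2/4$. Hence
\begin{align*}
\|\Psi(h)-\Psi(h')\|_2\ge\frac{\lambda r_q^2}{168\sqrt{u_q}} .
\end{align*}
These separated images lie in a set of Gaussian width at most $Ar_q$. By Lemma~\ref{lem:classical}(b),
\begin{align}
\label{eq:branch}
|Q_{q,c}|\le\exp\Bigl\{\Bigl(\frac{168C_SA}{\lambda r_q}\Bigr)^2u_q\Bigr\}=\exp\{4^{-q-1}(2p+q)\}.
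\end{align}

\emph{Iterating.} Since $\Omega$ is finite, all $h_\omega$ lie in $B(c_0,r_K)$ for some $c_0\in\cC$ and $K\ge1$. Set $L_K=\{c_0\}$ and $L_{q-1}=\bigcup_{c\in L_q}Q_{q,c}$ for $q=K,\dots,1$. These sets are deterministic. We have
\begin{align*}
\sum_{q\ge1}4^{-q-1}(2p+q)=\frac p6+\frac19\le p,
\end{align*}
so \eqref{eq:branch} gives $|L_q|\le e^p$ for every $q$. The probability that $\xi\notin G_{q,c}$ for some $q\in[K]$ and $c\in L_q$ is therefore at most $\sum_{q\ge1}e^pe^{-2p-q}\le e^{-p}$.

Suppose that this does not happen and that $\xi\in\Omega$. If $h_\xi\in B(c,r_q)$ with $c\in L_q$, then $h_\xi\in H_{q,c}$, and so $\dist(h_\xi,L_{q-1})\le r_{q-1}$. By downward induction, $\dist(h_\xi,L_0)\le r_0$.
\end{proof}

\noindent\textbf{Remarks}. (a) Condition \eqref{eq:mono} forces distant solutions to have distant loss vectors, and a set of small width cannot hold many such vectors. (b) The exponents in \eqref{eq:branch} are summable. This is why neither the dimension nor the starting radius appears.

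\medskip
We next turn list stability into a deviation inequality. We allow a few exceptional coordinates, which will correspond to samples with very large features.

\begin{theorem}
\label{thm:sym}
Let $\xi$ be a block sign vector, $F_0:\cC\to\R$ and $\Psi,\Phi:\cC\to\R^m$. For each $\omega$ in the support of $\xi$, assume that $F_0+\ip\omega\Psi$ is convex and continuous, and let $h_\omega$ minimize
\begin{align*}
F_\omega(h)=F_0(h)+\ip\omega{\Psi(h)}+\lambda\|h\|_k^2
\end{align*}
over $\cC$. Let $p\ge1$, $s\ge0$ and $J\subset[m]$ with $|J|\le3p$. Assume that the maps $\Psi^\circ,\Phi^\circ$, obtained by setting the coordinates in $J$ to zero, have width $A$. Then, with probability at least $1-3e^{-p}$, every $h\in B(h_\xi,s)$ satisfies
\begin{align*}
|\ip\xi{\Phi(h)}|\le C\Bigl(\frac{A^2}\lambda+As+\sqrt p\,\|\Phi(h)\|_2\Bigr).
\end{align*}
\end{theorem}

\begin{proof}
As in \eqref{eq:growth}, $F_\omega(h_{\omega'})-F_\omega(h_\omega)\ge\lambda\|h_\omega-h_{\omega'}\|_k^2$. Adding the same inequality with $\omega$ and $\omega'$ exchanged gives \eqref{eq:mono}. If $\omega$ and $\omega'$ agree on $J$, we may replace $\Psi$ by $\Psi^\circ$ there.

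Split the support of $\xi$ into at most $2^{|J|}\le e^{3p}$ classes according to the coordinates in $J$. Apply Theorem~\ref{thm:list} to each class at level $4p$, and merge the lists. We obtain a set $L$ with $|L|\le e^{7p}$ such that $\dist(h_\xi,L)\le r_0=C_0A/\lambda$ with probability at least $1-e^{-p}$.

For $c\in L$, let $T_c$ be the closure of $\Phi^\circ(B(c,r_0+s))$, and let $t_c$ be a point of $T_c$ of smallest Euclidean norm. Apply Lemma~\ref{lem:increments} with $u=8p$ to each $T_c$ and to each pair $\{0,t_c\}$. Their widths are at most $A(r_0+s)$ and $\|t_c\|_2$, respectively. Outside an event of probability $2e^{7p}e^{-8p}$, all $c\in L$ and $t\in T_c$ satisfy
\begin{align*}
|\ip\xi t|\le|\ip\xi{t-t_c}|+|\ip\xi{t_c}|
&\le18A(r_0+s)+C\sqrt p\,\bigl(\|t-t_c\|_2+\|t_c\|_2\bigr)\\
&\le18A(r_0+s)+3C\sqrt p\,\|t\|_2 .
\end{align*}
The last step uses $\|t_c\|_2\le\|t\|_2$. When $\dist(h_\xi,L)\le r_0$, this applies to $t=\Phi^\circ(h)$ for every $h\in B(h_\xi,s)$. By the Cauchy--Schwarz inequality, the coordinates in $J$ add at most $\sqrt{3p}\,\|\Phi(h)\|_2$.
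\end{proof}

We can now prove the main result.

\begin{theorem}[Learning and Generalization Bounds]
\label{thm:main}
Assume that $\Ex_{\bar P}\,k(x,x)\le\kappa^2$. Fix $\eta\ge0$ and put $\Gamma=\gamma+\sqrt{\gamma\eta}$.

\smallskip\noindent
(i) Assume that $\Ex_{\bar P}\,\varphi(h,z)^2<\infty$ for all $h\in\cC$. With probability at least $1-\delta$, every $\eta$-minimizer $h$ satisfies
\begin{align}
\label{eq:self}
|\epsilon_S(h)|\le C\Biggl(\Gamma+\sqrt{\frac{(V(h)+\hat V(h))\,p_\delta}{n}}\Biggr).
\end{align}
(ii) Assume that $0\le\varphi\le M$. With probability at least $1-\delta$, every $\eta$-minimizer $h$ satisfies
\begin{align}
\label{eq:bern}
|\epsilon_S(h)|\le C\Biggl(\Gamma+\sqrt{\frac{V(h)\,p_\delta}{n}}+\frac{Mp_\delta}{n}\Biggr)
\end{align}
and, for all target distributions,
\begin{align}
\label{eq:target}
|\epsilon_T(h)|\le C\Biggl(\Gamma+\sqrt{\frac{V(h)\,p_\delta}{n}}+\frac{Mp_\delta}{n}\Biggr)+M\,d_{TV}(\bar P,\bar P_T).
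\end{align}
\end{theorem}

\begin{proof}
For use in (ii), we prove (i) in a slightly more general form. Each domain may have its own square-integrable evaluation loss $\varphi_i$, used in the definitions of $R_i,\hat R,V,\hat V$, provided that
\begin{align}
\label{eq:weak}
|\varphi_i(h,z)-\varphi_i(h',z)|\le\sigma|h(x)-h'(x)|+\sigma\int|h-h'|\,dP_i^{\mathcal X}.
\end{align}
Here $P_i^{\mathcal X}$ is the input marginal of $P_i$. Put $p=\ln(8/\delta)\le3p_\delta$.

\emph{Step 1: signs.} Draw $z_{ij}^+,z_{ij}^-\sim P_i$ and uniform signs $\xi_{ij}$, all independently. Then $D=(z_{ij}^{\xi_{ij}})$ and $D'=(z_{ij}^{-\xi_{ij}})$ are independent copies of the source set. We write $\hat R',\hat V'$ for the quantities computed from $D'$. Define
\begin{align*}
\Psi_{ij}(h)=\frac{\ell(h,z_{ij}^+)-\ell(h,z_{ij}^-)}{2n},\qquad
\Phi_{ij}(h)=\frac{\varphi_i(h,z_{ij}^+)-\varphi_i(h,z_{ij}^-)}{2n},
\end{align*}
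and let $F_0$ be the average of $\ell$ over all $2n$ points. Then $F_\xi=\hat R_r$, and
\begin{align}
\label{eq:phi}
\hat R(h)-\hat R'(h)=2\ip\xi{\Phi(h)},\qquad\|\Phi(h)\|_2^2\le\frac{\hat V(h)+\hat V'(h)}{2n}.
\end{align}

\emph{Step 2: width.} The increments of $\Psi_{ij}$ and $\Phi_{ij}$ are at most $\int|h-h'|\,d\nu_{ij}$, where
\begin{align*}
\nu_{ij}=\frac\sigma{2n}\bigl(\delta_{x_{ij}^+}+\delta_{x_{ij}^-}+2P_i^{\mathcal X}\bigr)
\end{align*}
and $\delta_x$ is the point mass at $x$. Write $|\nu|_k=\int\sqrt{k(x,x)}\,d\nu$. The variables $|\nu_{ij}|_k^2$ are independent. Minkowski's inequality gives $\Ex|\nu_{ij}|_k^2\le4\sigma^2n^{-2}\,\Ex_{P_i}k(x,x)$, so their means sum to at most $4\sigma^2\kappa^2/n$. By Lemmas~\ref{lem:width} and~\ref{lem:trim}, with probability at least $1-e^{-p}$ over the $2n$ points, there is a set $J$ with $|J|\le3p$ for which $\Psi^\circ$ and $\Phi^\circ$ have width $A=\sigma\kappa\sqrt{12/n}$.

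Condition on such points and apply Theorem~\ref{thm:sym} with $s=\sqrt{\eta/\lambda}$. Note that $A^2/\lambda+As\le12\Gamma$. By \eqref{eq:phi}, with probability at least $1-4e^{-p}$ over $(D,D')$, every $\eta$-minimizer for $D$ satisfies
\begin{align}
\label{eq:ghost}
|\hat R(h)-\hat R'(h)|\le C_1\Bigl(\Gamma+\sqrt{(\hat V(h)+\hat V'(h))\,p/n}\Bigr),
\end{align}
where $C_1$ is universal.

\emph{Step 3: removing $D'$.} Call $D$ bad if some $\eta$-minimizer $h$ has
\begin{align*}
|\epsilon_S(h)|>2\sqrt{V(h)/n}+C_1\Bigl(\Gamma+\sqrt{(\hat V(h)+4V(h))\,p/n}\Bigr).
\end{align*}
Fix a bad $D$ and such an $h$. By the Chebyshev and Markov inequalities, with probability at least $1/2$ over $D'$ we have both $|\hat R'(h)-R(h)|\le2\sqrt{V(h)/n}$ and $\hat V'(h)\le4V(h)$. In that case \eqref{eq:ghost} fails. Hence $\Prb[D\text{ is bad}]\le8e^{-p}=\delta$, which proves (i).

\emph{Step 4: bounded losses.} Let $\tilde\varphi_i(h,z)=(\varphi(h,z)-R_i(h))^2/(2M)$. These losses satisfy \eqref{eq:weak} and take values in $[0,M/2]$. Their expected and empirical risks are $V/(2M)$ and $\hat V/(2M)$. Since $(a-b)^2\le\frac M2(a+b)$ for $a,b\in[0,M/2]$, their two variance terms are each at most $V+\hat V$. Apply (i) to $\varphi$ and to $(\tilde\varphi_i)$, each at level $\delta/2$. The second application gives, for all $\eta$-minimizers,
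\begin{align*}
|V-\hat V|\le CM\Gamma+CM\sqrt{\frac{(V+\hat V)p_\delta}n}\le\frac{V+\hat V}3+C\Bigl(M\Gamma+\frac{M^2p_\delta}n\Bigr).
\end{align*}
Thus $\hat V\le2V+C(M\Gamma+M^2p_\delta/n)$. Insert this into \eqref{eq:self} and use $\sqrt{M\Gamma p_\delta/n}\le\Gamma+Mp_\delta/n$ to obtain \eqref{eq:bern}. Finally, $|R_T(h)-R(h)|\le M\,d_{TV}(\bar P,\bar P_T)$ gives \eqref{eq:target}.
\end{proof}

\noindent\textbf{Remarks}. (a) Since $V\le M^2/4$ and $|\epsilon_S|\le M$, inequality \eqref{eq:bern} implies
\begin{align}
\label{eq:crude}
|\epsilon_S(\hat h)|\le C\min\Bigl\{M,\ \frac{\sigma^2\kappa^2}{\lambda EN}+M\sqrt{\frac{p_\delta}{EN}}\Bigr\}.
\end{align}
(b) An optimization error $\eta\le\gamma$ changes only the constant. (c) Under a second-moment assumption alone, the effect of one sample on $\hat h$ may be unbounded, so \eqref{eq:liu} and \eqref{eq:nn} do not apply. (d) The last term of \eqref{eq:target} is standard. By convexity of $d_{TV}$ and the inequality $d_{TV}\le\sqrt{2\,JS}$, it is at most half of the Jensen--Shannon term in \citet{zheng}.

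\medskip
For arbitrary targets, the last term of \eqref{eq:target} does not decrease with more data. We therefore turn to domains drawn from a common law $\Pi$. Write $R_\Pi(h)=\Ex_{P\sim\Pi}\Ex_{z\sim P}\varphi(h,z)$ for the risk on a fresh domain. For $\tau\in[0,1]$, put
\begin{align}
\label{eq:Lambda}
\Lambda=\min\Bigl\{M,\ \frac{\sigma^2\kappa^2}{\lambda EN}+M\sqrt{\frac{p_\delta}{EN}}\Bigr\}
+\tau\min\Bigl\{M,\ \frac{\tau\sigma^2\kappa^2}{\lambda E}+M\sqrt{\frac{p_\delta}{E}}\Bigr\}.
\end{align}

\begin{theorem}[Random Domains]
\label{thm:random}
Assume that $k(x,x)\le\kappa^2$ for all $x$ and that $0\le\varphi\le M$. Let $\Pi$ be carried by a set of distributions of $d_{TV}$-diameter at most $\tau$. Draw $P_1,\dots,P_E$ independently from $\Pi$, and then draw $D$. With probability at least $1-\delta$,
\begin{align*}
|R_\Pi(\hat h)-\hat R(\hat h)|\le C\Lambda .
\end{align*}
\end{theorem}

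\begin{proof}
If the first minimum in \eqref{eq:Lambda} equals $M$, the claim is trivial. If the second equals $M$, it follows from $|R_\Pi-R|\le M\tau$ and from \eqref{eq:crude}, applied conditionally on the domains. Otherwise $p_\delta\le E$, and it suffices to prove the bound
\begin{align}
\label{eq:goal}
C\Bigl(\frac{\sigma^2\kappa^2v}\lambda+M\sqrt{pv}\Bigr),\qquad v=\frac1n+\frac{\tau^2}E,\quad p=\ln\frac8\delta\le3E .
\end{align}

\emph{Step 1: coupled samples.} Draw $P_i^+,P_i^-\sim\Pi$ independently for $i\in[E]$. Given these, independently for each $i,j$ and $b\in\{\pm1\}$, draw a pair $(z_{ij}^{+,b},z_{ij}^{-,b})$ from a maximal coupling of $P_i^+$ and $P_i^-$. The two members of a pair differ with probability at most $\tau$. With independent uniform signs $\alpha_i$ and $\beta_{ij}$, set
\begin{align*}
D=(z_{ij}^{\alpha_i,\beta_{ij}}),\qquad D'=(z_{ij}^{-\alpha_i,-\beta_{ij}}).
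\end{align*}
These two sets use different pairs. Given the signs and the domains, they are therefore independent samples from $(P_i^{\alpha_i})_i$ and $(P_i^{-\alpha_i})_i$. Hence they are independent copies of the source set.

Let $t_i$ be the fraction of the $2N$ pairs with index $i$ whose members differ. Hoeffding's inequality gives $\Prb[t_i>\tau+u]\le e^{-4Nu^2}$ for $u>0$, and so $\Ex\exp\{N(t_i-\tau)_+^2\}\le4/3$. The $t_i$ are independent. Thus $N\sum_i(t_i-\tau)_+^2\le4E$, except with probability at most $(4/3)^Ee^{-4E}\le e^{-p}$. On this event,
\begin{align}
\label{eq:ti}
\frac1{E^2}\sum_it_i^2\le\frac{2\tau^2}E+\frac8n\le8v .
\end{align}

\emph{Step 2: three blocks.} For $f\in\{\ell,\varphi\}$, write $f_{ij}^{ab}(h)=f(h,z_{ij}^{a,b})$. With sums over $a,b\in\{\pm1\}$, define
\begin{align*}
f^{(0)}=\frac1{4n}\sum_{i,j,a,b}f_{ij}^{ab},\quad
f_i^{(1)}=\frac1{4n}\sum_{j,a,b}af_{ij}^{ab},\quad
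f_{ij}^{(2)}=\frac1{4n}\sum_{a,b}bf_{ij}^{ab},\quad
f_{ij}^{(3)}=\frac1{4n}\sum_{a,b}abf_{ij}^{ab}.
\end{align*}
The indicator of $(a,b)=(\alpha_i,\beta_{ij})$ is $(1+a\alpha_i)(1+b\beta_{ij})/4$. The average of $f$ over $D$ therefore equals
\begin{align*}
f^{(0)}+\sum_i\alpha_if_i^{(1)}+\sum_{i,j}\beta_{ij}f_{ij}^{(2)}+\sum_{i,j}\alpha_i\beta_{ij}f_{ij}^{(3)} .
\end{align*}
Now $\xi=((\alpha_i),(\beta_{ij}),(\alpha_i\beta_{ij}))$ is a block sign vector. Take $F_0=\ell^{(0)}$, $\Psi=(\ell^{(1)},\ell^{(2)},\ell^{(3)})$ and $\Phi=(\varphi^{(1)},\varphi^{(2)},0)$. Then $F_\xi=\hat R_r$ and $\hat R-\hat R'=2\ip\xi\Phi$.

Pairs with equal members cancel in $f_i^{(1)}$, which leaves $2Nt_i$ pairs. Hence Lemma~\ref{lem:width} applies with $|\nu|_k\le\sigma\kappa t_i/E$ for the coordinate $f_i^{(1)}$, and with $|\nu|_k\le\sigma\kappa/n$ for each of the other $2n$ coordinates. Similarly, $|\varphi_i^{(1)}|\le Mt_i/(2E)$ and $|\varphi_{ij}^{(2)}|\le M/(2n)$. Under \eqref{eq:ti}, both maps thus have width $\sigma\kappa\sqrt{10v}$, and $\|\Phi(h)\|_2^2\le3M^2v$ for all $h$. Apply Theorem~\ref{thm:sym} conditionally on the pairs, with $J=\emptyset$ and $s=0$. With probability at least $1-4e^{-p}$, the difference $|\hat R(\hat h)-\hat R'(\hat h)|$ is bounded by \eqref{eq:goal}.

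\emph{Step 3: removing $D'$.} Given $D$, the variable $\hat R'(\hat h)$ has mean $R_\Pi(\hat h)$. The risks of $\hat h$ on different domains lie in an interval of length $M\tau$, so its variance is at most $M^2\tau^2/(4E)+M^2/(4n)=M^2v/4$. Hence $|\hat R'(\hat h)-R_\Pi(\hat h)|\le M\sqrt v$ with conditional probability at least $3/4$. As in the preceding proof, $|R_\Pi(\hat h)-\hat R(\hat h)|$ exceeds \eqref{eq:goal} plus $M\sqrt v$ with probability at most $\frac43\cdot4e^{-p}\le\delta$.
\end{proof}

\noindent\textbf{Remarks}. (a) Suppose that the $E_t$ targets are also drawn independently from $\Pi$. Hoeffding's inequality then gives $\epsilon_T(\hat h)\le C\Lambda+M\tau\sqrt{\ln(1/\delta)/(2E_t)}$ with probability at least $1-2\delta$. For fixed $\lambda$, this tends to zero as $E,E_t\to\infty$, even when $N=1$. (b) Applying \eqref{eq:nn} with each domain as one observation gives the stability term $\sigma^2\kappa^2p_\delta/(\lambda E)$. Theorem~\ref{thm:random} replaces its factor $p_\delta$ by $\tau^2+1/N$.

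\medskip
The next result shows that $\Lambda$ is the exact worst-case order.

\begin{theorem}[Lower Bound]
\label{thm:lower}
Let $E,N\ge1$, $\sigma,\kappa,\lambda,M>0$, $\tau\in[0,1]$ and $\delta\le e^{-8}$. There is a problem satisfying the assumptions of Theorem~\ref{thm:random}, with $\cC=\cH$ and $\varphi=\min\{\ell,M\}$, such that
\begin{align*}
\Prb\bigl[R_\Pi(\hat h)-\hat R(\hat h)\ge\Lambda/C\bigr]>\delta .
\end{align*}
\end{theorem}

\begin{proof}
Put $p=\ln(1/\delta)\ge8$. Up to a constant, $\Lambda$ is at most the largest of
\begin{align*}
\Lambda_1&=\min\{M,\gamma\},&\Lambda_2&=M\min\{1,\sqrt{p/n}\},\\
\Lambda_3&=\tau\min\{M,\tau\sigma^2\kappa^2/(\lambda E)\},&\Lambda_4&=\tau M\min\{1,\sqrt{p/E}\}.
\end{align*}
It suffices to attain $\Lambda_3$ and $\Lambda_4$ when $\tau N\ge1$. Indeed, if $\tau N<1$, then $\Lambda_3\le\Lambda_1$ and $\Lambda_4\le\Lambda_2$. Moreover, $\Lambda_1,\Lambda_2$ are the values of $\Lambda_3,\Lambda_4$ when $(E,N,\tau)$ is replaced by $(n,1,1)$. With those parameters, the samples are i.i.d.\ from the mean distribution of $\Pi$. The point mass at that distribution gives the same problem for our $E,N$, and it has diameter zero.

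Let $\tau N\ge1$. In both constructions, a domain is $(1-\tau)\delta_{z_0}+\tau\delta_{z_\theta}$, with $\theta$ uniform on a finite set that does not contain $0$. Let $b_i$ count the samples of domain $i$ other than $z_0$. The $b_i$ are independent $\mathrm{Bin}(N,\tau)$ variables, independent of the indices $\theta_i$. Lemma~\ref{lem:classical}(d) gives $\Prb[b_i\ge\tau N/2]\ge1/8$. Let $\mathcal G$ be the event that $b_i\ge\tau N/2$ for at least $m=\lceil E/16\rceil$ indices. The fraction of such indices has mean at least $1/8$, so $\Prb[\mathcal G]\ge1/16>\delta$.

\emph{The term $\Lambda_3$.} Let $\mathcal X=\{0,\dots,2n\}$ and $k(x,x')=\kappa^2\mathbf 1\{x=x'\ne0\}$. Let $z_x$ have input $x$, let $\theta$ be uniform on $[2n]$, and take $\ell(h,z)=(M-\sigma h(x))_+$. Here $h(0)=0$ and $\|h\|_k^2=\kappa^{-2}\sum_xh(x)^2$, so the objective separates over inputs. If $x\ne0$ has empirical frequency $q_x$, then
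\begin{align*}
\sigma\hat h(x)=G(q_x),\qquad G(q)=\min\{M,\ q\sigma^2\kappa^2/(2\lambda)\}.
\end{align*}
The function $G$ is nondecreasing with $G(0)=0$, and each nonzero $q_x$ is at least $1/n$. Therefore
\begin{align*}
R_\Pi(\hat h)-\hat R(\hat h)=\sum_{x\ne0}\Bigl(q_x-\frac\tau{2n}\Bigr)G(q_x)\ge\frac12\sum_{x\ne0}q_xG(q_x)\ge\frac12\sum_i\frac{b_i}nG\Bigl(\frac{b_i}n\Bigr).
\end{align*}
On $\mathcal G$, this is at least $\frac\tau{64}G(\frac\tau{2E})\ge\Lambda_3/256$.

\emph{The term $\Lambda_4$.} Let $\theta$ be a uniform sign, let $z_y$ have label $y\in\{-1,0,1\}$, and take $\ell(h,z)=M(1-y)/2$. The gap equals $\frac M{2n}\sum_i\theta_ib_i$. Condition on counts $(b_i)$ for which $\mathcal G$ holds, and put $q=\min\{m,\lfloor p/8\rfloor\}$. Split $[E]$ into $q$ groups, each with at least $m/(2q)$ indices such that $b_i\ge\tau N/2$. By Lemma~\ref{lem:classical}(d), each group contributes at least $\frac{\tau N}4\sqrt{m/q}$ to the sum with probability at least $1/24$, independently of the others. Hence, with probability at least $24^{-p/8}/16>e^{-p}$, the gap is at least $M\tau\sqrt{mq}/(8E)\ge\Lambda_4/128$.
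\end{proof}

\noindent\textbf{Remarks}. (a) The case $\tau=0$ shows that \eqref{eq:crude} is optimal for fixed domains. (b) The terms involving $\lambda$ are attained by a rescaled hinge loss.

\medskip
For a bounded kernel, replacing one sample moves $\hat h$ by $O(\sigma\kappa/(\lambda n))$ in norm. This property, called argument stability, yields \eqref{eq:liu}. We close the subsection by showing that it cannot yield \eqref{eq:crude}.

\begin{theorem}
\label{thm:sep}
Let $E\ge7200$, $N\ge1$, $p=E^{2/3}$ and $\vartheta=8E^{-1/6}N^{-1/2}$. There are fixed domains, a kernel with $k(x,x)=1$, a $1$-Lipschitz loss with values in $[0,2]$, and a deterministic algorithm $D\mapsto h_D$ with the following properties. Replacing one sample moves $h_D$ by at most $\vartheta$ in $\|\cdot\|_k$, and
\begin{align*}
\Prb\Bigl[\epsilon_S(h_D)\ge\frac{p^{1/4}}{540}\Bigl(\vartheta+\sqrt{\frac pn}\Bigr)\Bigr]\ge\frac{e^{-p}}2 .
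\end{align*}
\end{theorem}

\begin{proof}
Take $\mathcal X=[E]$, $\mathcal Y=\{\pm1\}$ and $k(x,x')=\mathbf 1\{x=x'\}$, so that $\cH=\R^E$. Under $P_i$, the input is $i$ and the label is uniform. Let $\varphi(h,z)=1-y\max\{-1,\min\{1,h(x)\}\}$. Let $S_i$ be $N^{-1/2}$ times the sum of the labels with input $i$. For $u\in\{\pm1\}^E$ we have $\epsilon_S(u)=\ip uS/(E\sqrt N)$. The threshold in the theorem equals $1/(60\sqrt N)$.

Given numbers $(\zeta_u)$, define
\begin{align*}
d_u=\ip uS+\zeta_u-\max_{u'\ne u}\bigl(\ip{u'}S+\zeta_{u'}\bigr),\qquad h_D=\sum_{u\in\{\pm1\}^E}\min\{1,(d_u)_+/p\}\,u .
\end{align*}
At most one term of the sum is nonzero, and replacing a sample changes each $d_u$ by at most $4/\sqrt N$. Hence $h_D$ moves by at most $8\sqrt E/(p\sqrt N)=\vartheta$.

Draw the $\zeta_u$ as independent standard Gumbel variables. For fixed numbers $a_u$, the maximizer of $a_u+\zeta_u$ equals $u$ with probability $e^{a_u}/\sum_{u'}e^{a_{u'}}$. Lowering the score of $u$ by $p$ therefore shows that
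\begin{align*}
\Prb[h_D=u\mid D]=\Prb[d_u\ge p\mid D]\ge e^{-p}\pi_S(u),\qquad\pi_S(u)=\frac{e^{\ip uS}}{\sum_{u'}e^{\ip{u'}S}} .
\end{align*}
If we draw $D$ and then $u\sim\pi_S$, the products $u_iS_i$ are i.i.d.\ with second moment $1$ and mean $\Ex[S_i\tanh S_i]$. Lemma~\ref{lem:classical}(d) gives $\Prb[|S_i|\ge2^{-1/2}]\ge1/12$, so this mean is at least $1/30$. By Chebyshev's inequality, $\ip uS\ge E/60$ with probability at least $1-3600/E\ge1/2$. Thus $\epsilon_S(h_D)\ge1/(60\sqrt N)$ with probability at least $e^{-p}/2$ over $(D,\zeta)$. Some fixed value of $\zeta$ achieves at least this probability.
\end{proof}

\subsection{Application}

Consider a linear classifier on a fixed embedding $\psi:\mathcal X\to\R^d$, such as a pretrained network that was not fitted to $D$. The kernel is $k(x,x')=\ip{\psi(x)}{\psi(x')}$, and Theorem~\ref{thm:main} needs only $\Ex_{\bar P}\|\psi(x)\|_2^2\le\kappa^2$. The features need not be normalized. Train with the hinge loss $\ell=(1-yh(x))_+$ and evaluate with $\varphi=\min\{\ell,1\}$, which dominates the classification error. Then $V\le R\le\hat R+|\epsilon_S|$. Substituting this into \eqref{eq:bern} and solving for $|\epsilon_S|$ gives, with probability at least $1-\delta$,
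\begin{align*}
\bar P_T\bigl[y\hat h(x)\le0\bigr]\le\hat R(\hat h)+C\Biggl(\frac{\kappa^2}{\lambda EN}+\sqrt{\frac{\hat R(\hat h)\,p_\delta}{EN}}+\frac{p_\delta}{EN}\Biggr)+d_{TV}(\bar P,\bar P_T).
\end{align*}

The bounds also address the choice of $\lambda$, which \citet{zheng} left open. Let $\delta\le e^{-8}$, and let $p_\delta/n$ be small. By \eqref{eq:crude} and Theorem~\ref{thm:lower}, the worst-case source gap of SRM has the same order $M\sqrt{p_\delta/n}$ as that of a fixed hypothesis exactly when $\lambda$ is at least of order
\begin{align*}
\frac{\sigma^2\kappa^2}{M\sqrt{EN\,p_\delta}} .
\end{align*}
To reach the same conclusion, \eqref{eq:liu} needs a penalty that is $\sqrt{p_\delta}$ times larger, and \eqref{eq:nn} one that is $p_\delta$ times larger.

For random domains, Theorems~\ref{thm:random} and~\ref{thm:lower} identify $EN/(1+N\tau^2)$ as the effective sample size, as long as neither minimum in \eqref{eq:Lambda} equals $M$. In that range, collecting more than $\tau^{-2}$ samples per domain improves the worst-case gap by at most a constant factor.

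\subsection{Discussion}
\label{sec:disc}

\noindent\textbf{The bound \eqref{eq:zheng}}. Let the input identify the domain, let $y\in\{0,1\}$ be a fair bit, and take $\ell(h,z)=My$. This loss is convex, Lipschitz and bounded. Replacing a domain changes any empirical risk by at most $M/E$, so $\beta^*\le M/E$. With the other parameters fixed and $E\to\infty$, \eqref{eq:zheng} asserts that $\sqrt n\,\epsilon_S\le O(1/E)$ with probability $1-\delta$. However, $\sqrt n\,\epsilon_S$ converges in law to $\mathcal N(0,M^2/4)$, a contradiction for $\delta<1/2$. Our results therefore replace that rate with the correct one, and the appropriate benchmarks are \eqref{eq:liu} and \eqref{eq:nn}.

\medskip\noindent\textbf{Previous works}. The closest method is that of \citet{liu}, who place the output in one ball and bound the Rademacher complexity of that ball. Theorem~\ref{thm:list} refines their idea. The closest Bernstein inequalities are \eqref{eq:nn} and that of \citet{maurer}, which assumes a differentiable loss. The bounds \eqref{eq:liu} and \eqref{eq:nn} cover more algorithms than SRM, and Theorem~\ref{thm:sep} shows that our improvement is impossible at that level of generality. If the training loss itself lies in $[0,M]$ on $\cC$, then \eqref{eq:crude} is also within reach of classical localization around the population minimizer \citep{bbm,sridharan}. That argument pays for the fluctuations of $\ell$, whereas the confidence terms in Theorem~\ref{thm:main} involve only $\varphi$.

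\medskip\noindent\textbf{Borrowed ideas}. Lemma~\ref{lem:increments} is a standard use of the convex distance inequality of \citet{talagrand}. Building a global cover from local ones is classical in the study of metric entropy \citep{yangbarron}. Symmetrization that keeps a random variance term appears in \citet{panchenko}, and the separate treatment of a few large coordinates in \citet{mendelson}. Conditioning on a doubled sample is central to \citet{steinke}, and \citet{filatrella} use a hierarchical version. The grouping argument in Theorem~\ref{thm:lower} follows \citet{ms}. Theorem~\ref{thm:sep} adapts the use of a unique extreme score by \citet{dewasurendra}. The name list stability echoes list replicability \citep{chase}.

\medskip\noindent\textbf{Limitations}. The constants are large, and we have not optimized them. The objective must be convex, so networks trained end to end are not covered. The lower bound concerns the worst-case gap of SRM, and says nothing about the excess risk of other learners. Finally, $\tau=1$ when two domains have disjoint supports, and then Theorem~\ref{thm:random} gains nothing from large $N$.

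\section{Related Works}

\noindent\textbf{Empirical Methods}: Many DG algorithms seek a representation that is invariant across the sources \citep{muandet,arjovsky}. If the representation is learned on separate data, our theorems apply to the regularized predictor fitted on top of it, with $\tau$ measured after the representation is applied.

\medskip\noindent\textbf{Theoretical Methods}: \citet{be} proved that kernel regularization is uniformly stable. The resulting tail bounds were sharpened by \citet{fv} and \citet{bkz}, and \citet{nn1,nn2} removed the last factor of $\ln n$. Under convex regularization, \citet{sridharan} and \citet{kz} bound the excess risk, which is a different quantity from the gap studied here. Random domains go back to \citet{baxter} and \citet{blanchard}. In that model, \citet{dwork} characterize how many domains a hypothesis class needs, and \citet{wang} give uniform bounds under curvature assumptions on the representation space.

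\section{Conclusion}

For SRM in an RKHS, fitting the data costs one additive term $\sigma^2\kappa^2/(\lambda EN)$, whatever the confidence level, and a second moment of the features is enough for this. For random domains and bounded kernels, \eqref{eq:Lambda} is the exact order of the worst-case gap. Both upper bounds rest on list stability. It remains open whether stochastic gradient methods, stopped far from the minimizer, have the same property.

\appendix
\section{Lemmas}

\begin{lemma}[Classical inequalities]
\label{lem:classical}
\leavevmode
\begin{enumerate}
\item[(a)] (Talagrand.) If $\varepsilon$ is uniform on $\{\pm1\}^m$ and $K\subset\R^m$ is closed and convex, then $\Prb[\varepsilon\in K]\,\Prb[\dist(\varepsilon,K)>t]\le e^{-t^2/16}$ for $t>0$.
\item[(b)] (Sudakov.) There is a universal $C_S\ge1$ such that $a\sqrt{\ln Q}\le C_SW(T)$ whenever $T\subset\R^m$ contains $Q\ge1$ points at pairwise Euclidean distance at least $a$.
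\item[(c)] (Sudakov--Fernique.) If two separable centered Gaussian processes satisfy $\Ex(X_s-X_t)^2\le\Ex(Y_s-Y_t)^2$ for all $s,t$, then $\Ex\sup_tX_t\le\Ex\sup_tY_t$.
\item[(d)] (Paley--Zygmund.) If $U\ge0$ and $0<\Ex U^2<\infty$, then $\Prb[U\ge\Ex U/2]\ge(\Ex U)^2/(4\Ex U^2)$. In particular, a weighted sum $S$ of independent uniform signs satisfies $\Prb[S\ge\sqrt{\Ex S^2/2}]\ge1/24$.
\end{enumerate}
\end{lemma}

\begin{proof}
See \citet{talagrand} for (a), and \citet[Chapter 7]{vershynin} for (b) and (c). For (d), use $\Ex U/2\le\Ex[U\mathbf 1\{U\ge\Ex U/2\}]$ and the Cauchy--Schwarz inequality. The last claim follows by taking $U=S^2$, since $\Ex S^4\le3(\Ex S^2)^2$ and $S$ is symmetric.
\end{proof}

\begin{lemma}[Uniform increments]
\label{lem:increments}
Let $\xi$ be a block sign vector, let $T\subset\R^m$ be nonempty and bounded, and let $u\ge1$. With probability at least $1-e^{-u}$,
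\begin{align*}
|\ip\xi{s-t}|\le18W(T)+21\sqrt u\,\|s-t\|_2\qquad\text{for all }s,t\in T .
\end{align*}
\end{lemma}

\begin{proof}
The function $f(y)=\sup_{s,t\in T}\ip y{s-t}$ is a seminorm, and $\Ex f(g)=2W(T)$. Let $\varepsilon$ be one block of $\xi$, padded with zeros. Apply Jensen's inequality, conditionally on the signs of the coordinates of $g$ in that block. This gives $\Ex f(\varepsilon)\le\sqrt{\pi/2}\,\Ex f(g)\le3W(T)$.

Let $K$ be the closed convex set $\{f\le6W(T)\}$ in the coordinate subspace of the block. By Markov's inequality, $\Prb[\varepsilon\in K]\ge1/2$. By Lemma~\ref{lem:classical}(a), $\dist(\varepsilon,K)\le7\sqrt u$, except with probability at most $2e^{-49u/16}\le e^{-u}/3$. On this event,
\begin{align*}
|\ip\varepsilon{s-t}|\le6W(T)+7\sqrt u\,\|s-t\|_2\qquad\text{for all }s,t\in T .
\end{align*}
Sum over the at most three blocks and take a union bound.
\end{proof}

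\begin{lemma}[Width of loss vectors]
\label{lem:width}
Let $\nu_1,\dots,\nu_m$ be finite measures on $\mathcal X$, and write $|\nu|_k=\int\sqrt{k(x,x)}\,d\nu$. Suppose that $|\Psi_l(h)-\Psi_l(h')|\le\int|h-h'|\,d\nu_l$ for all $l\in[m]$ and $h,h'\in\cC$. If $A>0$ and $\sum_l|\nu_l|_k^2\le A^2$, then $\Psi$ has width $A$.
\end{lemma}

\begin{proof}
Write $k_x=k(x,\cdot)$. Every function in $\cH$ vanishes where $k_x=0$. Define the positive operators
\begin{align*}
\Sigma_l=|\nu_l|_k\int_{\{k_x\ne0\}}\frac{k_x\otimes k_x}{\|k_x\|_k}\,d\nu_l(x),
\end{align*}
which have trace $|\nu_l|_k^2$. The Cauchy--Schwarz inequality gives $(\int|f|\,d\nu_l)^2\le\ip{\Sigma_lf}f$ for $f\in\cH$. Let $G$ be a centered Gaussian element of $\cH$ with covariance $\sum_l\Sigma_l$. Then $\|\Psi(h)-\Psi(h')\|_2^2\le\Ex\ip G{h-h'}^2$. By Lemma~\ref{lem:classical}(c),
\begin{equation*}
W(\Psi(B(c,r)))\le\Ex\sup_{h\in B(c,r)}\ip G{h-c}\le r\,(\Ex\|G\|_k^2)^{1/2}\le Ar .\qedhere
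\end{equation*}
\end{proof}

\begin{lemma}[Trimming]
\label{lem:trim}
Let $Y_1,\dots,Y_m\ge0$ be independent, with $\sum_l\Ex Y_l\le b$ for some $b>0$, and let $p\ge1$. With probability at least $1-e^{-p}$, there is a set $J\subset[m]$ with $|J|\le3p$ and $\sum_{l\notin J}Y_l\le3b$.
\end{lemma}

\begin{proof}
Put $U_l=\min\{1,pY_l/b\}$. Since $e^u\le1+(e-1)u$ on $[0,1]$, we have $\Ex\exp\{\sum_lU_l\}\le e^{(e-1)p}$. Hence $\sum_lU_l\le3p$, except with probability at most $e^{(e-4)p}\le e^{-p}$. On this event, the set $J=\{l:U_l=1\}$ has both properties.
\end{proof}

\end{document}
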